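\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\head}[1]{\bigskip\noindent{\bf #1}\par\nopagebreak\smallskip\noindent\ignorespaces}
\newcommand{\pf}{\noindent{\it Proof.}\ }
\newcommand{\done}{\hfill$\Box$\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{Sharp Limits of Variational Estimation\\ for Systems with Rare Transitions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Eyink proposed to estimate the history of a nonlinear stochastic system by
minimizing a convex cost function, the {\it effective action}, plus a quadratic
misfit to the data. We determine how accurate this smoother is, and how far any
other convex cost can improve it, when the signal is a stationary irreducible
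Markov chain on finitely many real levels, observed continuously in white noise
of small intensity $\eps$. Here the optimal smoother has mean-square error
$O(\eps)$, and block averaging has error $O(\sqrt\eps)$. We prove that the
effective action gives an error of exact order $1/\log^2(1/\eps)$. For two
levels at unit distance the constant is $\pi^2/48$. Increasing the weight of the
action lowers the error to $\eps^{2/3}$, up to logarithms, and no further. The
least error over all convex costs with the same misfit, and even over all
nonexpansive smoothers, is asymptotic to $\nu\eps\log(1/\eps)$, where $\nu$ is
the mean jump rate. A total variation cost attains this bound. The first and
last of these results carry over to the double-well diffusion, in the limit
where its dynamical noise is sent to zero first.
\end{abstract}

\section{Introduction}

The smoothing problem asks for the history of a random signal, given a noisy
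record of the whole time interval. We study it for signals which rest for a long
time at one of several levels and occasionally jump to another. Let
$\cS\subset[0,1]$ be a finite set containing $0$ and $1$. Let $Q$ be an
irreducible Markov generator on $\cS$, with stationary law $p$. The signal
$Z(t)$ is the stationary chain with generator $\eps Q$, and the data are
\begin{equation}
dY(t)=Z(t)\,dt+dB(t),\qquad Y(0)=0,\qquad 0\le t\le T, \label{model}
\end{equation}
where $B$ is an independent standard Brownian motion. After a change of the time
unit, this is a chain with fixed generator $Q$ observed in white noise of
intensity $\eps$. A {\it smoother} is a measurable map $F$ from data to
$L^2[0,T]$. Its error is
\begin{equation}
\cE(F)=\frac1T\,E\|F(Y)-Z\|^2 ,
\end{equation}
where $\|\cdot\|$ and $\la\cdot,\cdot\ra$ refer to $L^2[0,T]$. We write
\[
\ell=\log\frac1\eps,\qquad \nu=\sum_i p(i)\,|Q(i,i)|,\qquad q=\max_i|Q(i,i)| .
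\]
Throughout, $\eps$ is sufficiently small and $T$ is an integer with
$T\ge1/\eps$. Positive constants $c,C$ depend only on $\cS$ and $Q$, unless we
say otherwise. All limits $\eps\to0$ are uniform in $T$.

The optimal smoother is the conditional mean $F_{\rm opt}(Y)=E[Z|Y]$. It is
obtained from a forward and a backward equation \cite{Won,Pard}, and small-noise
errors for hidden chains have been studied for a long time \cite{Yao,KZ}. We
shall use two benchmarks:
\begin{equation}
\cE(F_{\rm opt})\le C\eps,\qquad \cE(F_{\rm av})\le C\sqrt\eps . \label{bench}
\end{equation}
Here $F_{\rm av}$ is the linear smoother which averages the data over blocks of
length about $\eps^{-1/2}$. Both bounds follow from standard arguments, given in
Appendix 1.

The exact equations are too expensive for large systems. Eyink \cite{Ey}
therefore proposed a variational method. For a convex cost function $J$, let
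\begin{equation}
F_J(Y)=\mathop{\rm argmin}_z\Big\{J[z]+\tfrac12\|z\|^2-\la z,dY\ra\Big\}.
\label{var}
\end{equation}
The last two terms are the least-squares misfit, with the infinite constant
$\frac12\|\dot Y\|^2$ removed. Eyink's choice of $J$ is the effective action
\begin{equation}
\Gamma[z]=\sup_{h\in L^2}\{\la h,z\ra-W[h]\},\qquad
W[h]=\log E\exp\la h,Z\ra . \label{action}
\end{equation}
He showed that $F_\Gamma$ is optimal in a mean-field sense, in which the data are
treated as an average over many independent experiments. He expressed the hope
that it would also be close to $F_{\rm opt}$ in a single experiment, and he asked
that approximations to $\Gamma$ remain convex. The method was tested numerically
on systems which switch between metastable states \cite{ER,ERA}. In inverse
problems the same construction is called maximum entropy on the mean \cite{MEM}.

Our purpose is to find the error of this method and the limit of its possible
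improvement. Let $d$ be the least integer such that the chain can pass from $0$
to $1$, and from $1$ to $0$, in at most $d$ jumps each. Put
\begin{equation}
\kappa=\big(2-p(0)-p(1)\big)\,\frac{\pi^2}{48}.
\end{equation}
Every two-state chain has $d=1$ and $\kappa=\pi^2/48$.

\begin{theorem}
As $\eps\to0$,
\[
\frac{\kappa}{4d^4}-o(1)\ \le\ \ell^2\,\cE(F_\Gamma)\ \le\ 4\kappa+o(1).
\]
If $d=1$, then $\ell^2\,\cE(F_\Gamma)\to\kappa$.
\end{theorem}

Thus, to reach a given error $\delta$, the effective action needs a
signal-to-noise ratio exponential in $\delta^{-1/2}$. Block averaging needs only
order $\delta^{-2}$. A natural remedy is to give the action more weight, which is
the same as inflating the assumed observation noise.

\begin{theorem}
\[
c\,\eps^{2/3}\ell^{-2}\ \le\ \inf_{\beta\ge1}\cE(F_{\beta\Gamma})\ \le\
C\,\eps^{2/3}\ell^{2/3}.
\]
\end{theorem}

Finally one may give up the effective action and keep only convexity. Call a
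smoother {\it nonexpansive} if, for each $k\in L^2[0,T]$,
\begin{equation}
\Big\|F\Big(y+\int_0^\cdot k\Big)-F(y)\Big\|\le\|k\|
\quad\hbox{for Wiener-almost every }y. \label{nonexp}
\end{equation}
Every smoother of the form (\ref{var}) with convex $J$ has this property; see
Section I.1. This includes any Rayleigh--Ritz approximation of $\Gamma$ which is
convex. Let $V[z]$ be the total variation of $z$ on $(0,T)$.

\begin{theorem}
As $\eps\to0$,
\[
\inf_{F\ {\rm nonexpansive}}\cE(F)=(\nu+o(1))\,\eps\ell .
\]
The smoother $F$ may depend on $Q$, $\eps$ and $T$. The same asymptotic error is
attained by the convex cost $J=LV$ with $L=\eps^{-1/2}\ell^{-1/4}$.
\end{theorem}

Hence a better choice of convex cost in (\ref{var}) reduces the error from order
$\ell^{-2}$ to $\nu\eps\ell$, but no choice reaches the order $\eps$ of
(\ref{bench}). Theorem 4, in Section II.3, transfers Theorems 1 and 3 to the
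double-well diffusion in the limit of weak dynamical noise.

The closest earlier results known to us concern total variation denoising
\cite{ROF}. Guntuboyina, Lieu, Chatterjee and Sen \cite{GLCS} bounded its error
by a constant times a logarithm per jump, for well-separated jumps. They also
showed that the logarithm is present for the constrained total variation
estimator. Fan and Guan \cite{FG} gave lower bounds for the penalized estimator,
including its error on pure noise up to logarithms. Those lower bounds concern
one regularizer. Theorem 3 applies to all convex regularizers and has the exact
constant. A gap between all convex penalties and the Bayes estimator was found by
Celentano and Montanari \cite{CM} in a different problem, high-dimensional
regression with independent coordinates.

The number $\pi^2$ in Theorem 1 comes from the Brownian taut string. Lifshits and
Setterqvist \cite{LS} proved that its energy grows linearly in time. Lifshits and
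Podchishchailov \cite{LP} found the rate $\pi^2/24$ by using the truncated
variation of \L ochowski and Mi\l o\'s \cite{LM}. We borrow this idea, and Lemmas
1 and 2 below are a version of it in the form that we need. The new point in
Theorem 1 is that the effective action behaves like total variation with a weight
of order $\ell$. This is far below the weight $L$ of Theorem 3, and so the
smoother fits the noise between the transitions.

The paper has two parts. Part I compares the effective action with total
variation and proves Theorems 1 and 2. Part II proves the lower bound for
nonexpansive smoothers, shows that it is attained, and then turns to the
diffusion. The benchmarks and the passage to the diffusion limit are proved in
two appendices.

\setcounter{section}{0}
\renewcommand{\thesection}{\Roman{section}}

\section{The Error of the Effective-Action Smoother}

\head{I.1. Convex Costs and Level Sets}
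For $z$ of bounded variation and $y$ continuous, $\la z,dy\ra$ is defined by
integration by parts. If $y$ and $\tilde y$ have the same end values, then
\[
|\la z,dy-d\tilde y\ra|\le V[z]\,\sup|y-\tilde y| .
\]
Take $\tilde y$ smooth and close to $y$. The direct method then shows that
(\ref{var}) has a unique solution whenever $J$ is proper, convex, lower
semicontinuous on $L^2$, and bounded below by a positive multiple of $V$ minus a
constant. For any convex $J$, let $z,z'$ be solutions for the data $y,y'$. Adding
their variational inequalities gives the familiar estimate \cite{Mor}
\begin{equation}
\|z-z'\|^2\le\la z-z',dy-dy'\ra , \label{mono}
\end{equation}
which implies (\ref{nonexp}).

We shall analyze such problems one level at a time. Let $w$ have bounded
variation on an interval $I$. For almost every $u>0$, the sets
$A_u^\pm=\{t\in I:\pm w(t)>u\}$ are finite unions of intervals, up to null sets.
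For such a set $A$, write $B(A)=\la1_A,dB\ra$, and let $n(A)$ count its endpoints
in the interior of $I$. The coarea formula gives, for $a,L>0$,
\begin{equation}
\la w,dB\ra_I-\frac a2\|w\|_I^2-LV_I[w]
=\sum_\pm\int_0^\infty\big\{\pm B(A_u^\pm)-au|A_u^\pm|-L\,n(A_u^\pm)\big\}\,du .
\label{coarea}
\end{equation}
In the other direction, choose sets $A_u$ measurably from a finite list of finite
unions of intervals, with $A_u$ empty for large $u$. They need not be nested. The
function $\zeta=\int_0^\infty1_{A_u}\,du$ satisfies
\begin{equation}
\la\zeta,dB\ra-\tfrac12\|\zeta\|^2\ge\int_0^\infty\{B(A_u)-u|A_u|\}\,du ,
\label{super}
\end{equation}
because a subset of $(0,\infty)$ of measure $\zeta(t)$ has first moment at least
$\zeta(t)^2/2$.

The best choice at one level is described by the upward truncated variation. For
$u,v>0$ let
\[
U^\pm(I;u,v)=\sup\sum_j\big\{\pm B(I_j)-u|I_j|-v\big\},
\]
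where the supremum is over finite, possibly empty, families of non-overlapping
intervals $I_j\subset I$.

\begin{lemma}
Put $\rho(u,v)=u/(e^{2uv}-1)$. Then
\[
\rho(u,v)|I|-v\ \le\ EU^\pm(I;u,v)\ \le\ \rho(u,v)|I| .
\]
Moreover, for $a>0$,
\begin{equation}
\int_0^\infty\rho(au,v)\,du=\frac{\pi^2}{24av^2}. \label{planck}
\end{equation}
\end{lemma}

\pf Take the plus sign and $I=[0,S]$, and let $f(t)=B(t)-ut$. Reflect $f$ in
$[0,v]$:
\[
R(t)=R(0)+f(t)+K_0(t)-K_v(t).
\]
Here $K_0$ and $K_v$ start at zero, are nondecreasing, and increase only when
$R=0$ and $R=v$, respectively. Choose $R(0)$ independently of $B$ with the
stationary density $2ue^{-2ux}/(1-e^{-2uv})$. The mean growth rate of $K_v$ is
half the density at $v$ \cite{Har}, so $EK_v(S)=\rho S$. It suffices to show that
\[
K_v(S)-v\le U^+\le K_v(S).
\]

The upper bound follows from $f(t)-f(s)-v\le K_v(t)-K_v(s)$ for $s\le t$. For the
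lower bound, divide the visits of $R$ to $v$ into groups separated by visits to
$0$. By continuity there are finitely many groups. For each group, let $t$ be its
last time, and let $s$ be the last preceding visit to $0$, or time zero if there
is none. Then $f(t)-f(s)-v=K_v(t)-K_v(s)-R(s)$. These intervals carry all the
increase of $K_v$, and $R(s)=0$ except possibly for the first one. Summing gives
the lower bound.

Formula (\ref{planck}) follows from $\int_0^\infty x(e^x-1)^{-1}dx=\pi^2/6$.
\done

\begin{lemma}
Let $\eta>0$. There are integers $S,K,\Lambda$ and a step function
$\zeta=\zeta[b]$ on $[0,S]$, depending measurably on a Brownian path $b$, such
that $0\le\zeta\le\Lambda$, all steps occur at multiples of $1/K$, and
\[
E\big\{\la\zeta,db\ra-\tfrac12\|\zeta\|^2-V_0[\zeta]\big\}
\ge\Big(\frac{\pi^2}{96}-\eta\Big)S .
\]
Here $V_0[\zeta]$ is the total variation of $\zeta$ extended by zero.
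\end{lemma}

\pf By Lemma 1 with $v=2$, we can choose first $\Lambda$ and then $S$ so that
\[
\int_0^\Lambda EU^+([0,S];u,2)\,du>\Big(\frac{\pi^2}{96}-\eta\Big)S .
\]
By monotone convergence, this remains true when the intervals defining $U^+$ must
have endpoints on a sufficiently fine dyadic grid. For $u<\Lambda$, let $A_u$ be
the union of a maximizing family on that grid, with ties broken by a fixed rule.
Now use (\ref{super}) and $V_0[\zeta]\le\int_0^\Lambda V_0[1_{A_u}]\,du$. \done

\head{I.2. The Effective Action and Total Variation}
Let $P$ be the law of the signal, and let $N$ be its number of jumps in $[0,T]$.
Then $EN=\nu\eps T$, and $N$ is stochastically dominated by a Poisson variable of
mean $q\eps T$. For any other law $P'$ on paths, Jensen's inequality bounds the
action of the mean path by the relative entropy:
\begin{equation}
\Gamma[E_{P'}Z]\le E_{P'}\log\frac{dP'}{dP}. \label{entropy}
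\end{equation}

\begin{lemma}
{\rm(a)} If $\Gamma[z]<\infty$, then $0\le z\le1$ and, for every $\theta>0$,
\[
\Gamma[z]\ge\theta V[z]-q\eps Te^\theta .
\]
{\rm(b)} There are fixed functions $\psi_+,\psi_-$ of bounded variation,
supported in $[0,1]$ and bounded by $1$ in absolute value, with the following
property. Let $x$ be a step function with values in $[0,1]$ and with jumps
$\delta_j$ at the integers $j=1,\dots,T-1$. Then the function
\[
z=x+\sum_j|\delta_j|\,\psi_{{\rm sgn}\,\delta_j}(\cdot-j)
\]
satisfies $\Gamma[z]\le(d\ell+C_0)V[x]+C\eps T$, with $C_0$ depending only on
$Q$.
\end{lemma}

\pf (a) If $z>1$, or $z<0$, on a set of positive measure, then large multiples of
its indicator in (\ref{action}) give $\Gamma[z]=\infty$. Next let $g$ be smooth
and compactly supported in $(0,T)$, with $|g|\le\theta$. Then
$\la\dot g,Z\ra\le\theta N$, so $W[\dot g]\le q\eps Te^\theta$. The supremum of
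$\la\dot g,z\ra$ over such $g$ is $\theta V[z]$.

(b) Fix shortest admissible routes from $0$ to $1$ and from $1$ to $0$. For
$0<u<1$, modify the path $1_{\{x>u\}}$ as follows. Replace each jump at a time
$j$ by the corresponding route, and take as jump times the order statistics of
independent uniform points in $[j,j+1]$. Call the resulting law $P_u$.

Under $P$, the density of the jump times of a path with prescribed states is a
product. Its factors are the probability of the initial state, one factor
$\eps Q(i,i')$ for each jump, and a holding factor which is at least
$e^{-q\eps T}$. Hence
\[
\log\frac{dP_u}{dP}\le C+q\eps T+(d\ell+C_0)\,V[1_{\{x>u\}}] .
\]
The mean path under $P_u$ is $1_{\{x>u\}}$ plus a translate of a fixed function
$\psi_\pm$ for each upward or downward jump. The levels $u$ which jump at time
$j$ form a set of measure $|\delta_j|$. Averaging over $u$ therefore gives the
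stated $z$. The bound follows from (\ref{entropy}), convexity and $\eps T\ge1$.
\done

\head{I.3. Evaluation of the Error}
Fix $\beta\ge1$ and let $z_*=F_{\beta\Gamma}(Y)$, which exists by Lemma 3(a). As
is usual in statistical mechanics, we extract the quantity of interest from the
dependence of an optimal value on a parameter. For $a>0$ define
\[
G(a)=\frac1T\,E\sup_z\Big\{\la z-Z,dB\ra-\frac a2\|z-Z\|^2-\beta\Gamma[z]\Big\}.
\]
For $a=1$ the supremum is attained at $z_*$. Using $z_*$ as a trial function for
other values of $a$ gives
\begin{equation}
G(1)-G(a)\le\frac{a-1}2\,\cE(F_{\beta\Gamma}),\qquad a>0. \label{slope}
\end{equation}
This bounds the error from below when $a>1$ and from above when $a<1$.

\begin{lemma}
For all $a,\theta>0$ and $\beta\ge1$,
\begin{equation}
G(a)\le\frac{\kappa}{2a\beta^2\theta^2}+C\beta\eps e^\theta . \label{Gup}
\end{equation}
For every $\eta>0$ there is $C_\eta$ such that, for all sufficiently small $\eps$
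and all $\beta\ge1$,
\begin{equation}
G(1)\ge\frac{\kappa-\eta}{2(d\beta\ell)^2}-C_\eta\,\beta\ell\eps . \label{Glow}
\end{equation}
\end{lemma}

\pf {\it Upper bound.} Condition on $Z$, and let $I$ run over its $N+1$ holding
intervals. Let $\Gamma[z]<\infty$ and put $w=z-Z$. By Lemma 3(a),
\[
\beta\Gamma[z]\ge\beta\theta\sum_IV_I[w]-\beta q\eps Te^\theta .
\]
Apply (\ref{coarea}) on each $I$ with $L=\beta\theta$. A set with $k$ components
has at least $2k-2$ interior endpoints. The integrand is therefore at most
$U^\pm(I;au,2\beta\theta)+2\beta\theta$.

Since $0\le z\le1$, only levels $u<1$ occur. For the same reason the plus sign
does not occur where $Z=1$, and the minus sign does not occur where $Z=0$. The
expected total length of the intervals, counted once for each remaining sign, is
$(2-p(0)-p(1))T$. Lemma 1 now gives
\[
G(a)\le\frac{(2-p(0)-p(1))\,\pi^2}{96\,a\beta^2\theta^2}
+\frac{4\beta\theta(EN+1)}T+\beta q\eps e^\theta ,
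\]
which implies (\ref{Gup}).

{\it Lower bound.} Take $S,K,\Lambda,\zeta$ from Lemma 2, with a tolerance
$\eta'<\pi^2/96$. Let $\sigma$ be the least number such that
$\sigma\ge\beta(d\ell+C_0)+1$ and $\sigma^2/K$ is an integer. Then
$\sigma=(1+o(1))d\beta\ell$, uniformly in $\beta\ge1$.

Cut $[0,T]$ into blocks of length $S\sigma^2$ and a remainder. Consider a block
which starts at $t_0$ and contains no jump of $Z$. For $0\le s<S$ put
$b(s)=[B(t_0+\sigma^2s)-B(t_0)]/\sigma$ and
\[
w(t_0+\sigma^2s)=\sigma^{-1}\big\{1_{\{Z(t_0)<1\}}\,\zeta[b](s)
-1_{\{Z(t_0)>0\}}\,\zeta[-b](s)\big\}.
\]
Put $w=0$ elsewhere. The two profiles are nonnegative, so the square of their
difference is at most the sum of their squares. At most $N$ blocks contain a
jump. By Brownian scaling, the independence of $Z$ and $B$, and Lemma 2,
\begin{equation}
E\big\{\la w,dB\ra-\tfrac12\|w\|^2-\sigma V[w]\big\}
\ge\Big(\frac\kappa2-2\eta'\Big)\frac T{\sigma^2}-C_{\eta'}\,\eps T . \label{trial}
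\end{equation}

Let $x^0(t)=Z(\lfloor t\rfloor)$ and $x=x^0+w$. For small $\eps$, the bound
$|w|\le\Lambda/\sigma$ keeps $x$ in $[0,1]$. The jumps of $x$ are at integers,
and $x^0=Z$ wherever $w\ne0$. Thus
\[
\|x-Z\|^2\le\|w\|^2+N,\qquad V[x]\le V[w]+N,\qquad E\la x^0-Z,dB\ra=0 .
\]

Let $z$ be obtained from $x$ by Lemma 3(b). All three functions $z,x,Z$ take
values in $[0,1]$, so $\|z-Z\|^2\le\|x-Z\|^2+2V[x]$. The integrals of
$\psi_\pm(\cdot-j)$ against $dB$ are centered Gaussians of variance at most one.
The jumps of $x^0$ are independent of $B$. Those of $w$ have size at most
$2\Lambda/\sigma$ and lie on a fixed grid of at most $KT/\sigma^2$ points.
Consequently
\[
E|\la z-x,dB\ra|\le C\big(EN+\Lambda KT\sigma^{-3}\big).
\]
Use $z$ as a trial function in $G(1)$. The total coefficient of $V[x]$ is at most
$\sigma$, so (\ref{trial}) gives
\[
G(1)\ge\Big(\frac\kappa2-2\eta'\Big)\sigma^{-2}
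-C_{\eta'}\big(\sigma^{-3}+\sigma\eps\big).
\]
A sufficiently small $\eta'$ yields (\ref{Glow}). \done

\noindent{\it Proof of Theorem 1.} Take $\beta=1$ and $\theta=\ell-3\log\ell$, so
that $\eps e^\theta=\ell^{-3}$. Lemma 4 and (\ref{slope}) give, for each fixed
$a>0$,
\[
\kappa\Big(\frac1{d^2}-\frac1a\Big)-o(1)\le(a-1)\,\ell^2\,\cE(F_\Gamma).
\]
The choices $a=2d^2$ and $a=1/2$ give the two general bounds. If $d=1$, then
$\liminf\ell^2\cE\ge\kappa/a$ for every $a>1$, and
$\limsup\ell^2\cE\le\kappa/a$ for every $a<1$. Let $a\to1$. \done

\head{I.4. Increasing the Weight of the Action}
A larger $\beta$ suppresses the fitted noise, but it also spreads each transition
over a longer time. Theorem 2 expresses the balance of these two effects.

\medskip\noindent{\it Proof of Theorem 2.} For the upper bound, use (\ref{slope})
and Lemma 4 with $a=1/2$, $\theta=1$ and $\eta=\kappa/2$. This gives
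\[
\cE(F_{\beta\Gamma})\le C(\beta^{-2}+\beta\ell\eps),
\]
and we choose $\beta=(\eps\ell)^{-1/3}$.

For the lower bound, put $\beta_0=c_0\,\eps^{-1/3}/\ell$ with a small constant
$c_0$. Suppose first that $1\le\beta\le\beta_0$. Then (\ref{Glow}) gives
$G(1)\ge c_1(\beta\ell)^{-2}$. Take $\theta=1$ and $a=A\ell^2$ in (\ref{Gup}),
with a large constant $A$. Then $G(a)\le\frac12c_1(\beta\ell)^{-2}$. By
(\ref{slope}),
\[
\cE(F_{\beta\Gamma})\ge c\,\beta^{-2}\ell^{-4}\ge c\,\eps^{2/3}\ell^{-2}.
\]

Now suppose that $\beta\ge\beta_0$. We use the representation of the smoother as
the mean of a tilted law \cite{Ey}. Fix the data, write $X$ for a generic path of
the chain, and put
\[
H(t)=\frac1\beta\Big(Y(t)-\int_0^tz_*\Big),\qquad
\frac{dP_*}{dP}(X)\propto\exp\la X,dH\ra .
\]
Then $z_*=E_{P_*}X$. To check this for nonsmooth data, let
$\widetilde W[h]=\log E_P\exp(\la X,dH\ra+\la X,h\ra)$. Uniform approximation of
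$H$ by smooth functions in (\ref{action}) gives
\[
\la z_*,dH\ra+\la z_*,h\ra-\Gamma[z_*]\le\widetilde W[h].
\]
By its variational inequality, $z_*$ maximizes $\la z,dH\ra-\Gamma[z]$. By
(\ref{entropy}) with $P'=P_*$, this maximum is at least $\widetilde W[0]$. Hence
$\widetilde W[h]\ge\widetilde W[0]+\la z_*,h\ra$ for all $h$. Differentiation at
$h=0$ proves the representation.

Let $I$ be an interval of length $\beta_0$. With probability at least $1/2$,
independently of $Z$, the oscillation of $B$ on $I$ is at most $\beta_0$. Assume
this. Since $|Z-z_*|\le1$, the oscillation of $H$ on $I$ is then at most $2$. We
claim that
\begin{equation}
|z_*(t)-z_*(s)|\le C|t-s|/\beta_0,\qquad s,t\in I. \label{lip}
\end{equation}

Generate $X$ by a Poisson clock of rate $q\eps$ and the transition matrix
$\Pi={\rm Id}+Q/q$. Condition on $X$ outside $I$, with end states $i,i'$. Under
$P$, the number $n$ of clock rings in $I$ has weights proportional to
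$\lambda^n\Pi^n(i,i')/n!$, where $\lambda=q\eps\beta_0\le1$. Comparison with the
first nonzero weight shows that the probability of $n$ rings is at most $C/n!$.
Given $n$, the rings are independent and uniform in $I$. The tilting factor
$\exp\la X,dH\ra_I$ lies between $e^{-2(n+1)}$ and $e^{2(n+1)}$. The conditional
$P_*$-probability of a jump between $s$ and $t$ is therefore at most
\[
\frac{|t-s|}{\beta_0}\cdot\frac{E[n\,e^{2(n+1)}]}{E[e^{-2(n+1)}]}
\le\frac{C|t-s|}{\beta_0}.
\]
This proves (\ref{lip}).

With probability at least $c\eps\beta_0$, the true signal has exactly one jump in
$I$, and it lies in the middle third. In that case (\ref{lip}) forces
$\|z_*-Z\|_I^2\ge c\beta_0$. Summing over disjoint intervals $I$ gives
$\cE(F_{\beta\Gamma})\ge c\eps\beta_0\ge c\,\eps^{2/3}/\ell$. \done

\section{The Best Convex Cost Function}

\head{II.1. A Lower Bound for Nonexpansive Smoothers}
Moving a jump changes the data by exactly the amount by which a good estimate
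ought to change. A nonexpansive smoother which follows this motion must therefore
also follow noise which imitates it. Such noise is present at every scale between
$1$ and $1/\eps$, and these scales add up to the logarithm in Theorem 3.

Let $F$ be nonexpansive. Fix a window of length $M$ in $[0,T]$, which we label
$[0,M]$, and fix two states $i\ne i'$. Condition on $Z$ having exactly one jump
in the window, from $i$ to $i'$ at time $\tau$. By the Markov property, the law
of $Z$ outside the window does not depend on $\tau$. Let $e_\tau$ be the
restriction of $F(Y)-Z$ to the window.

\begin{lemma}
As $M\to\infty$, uniformly in $F$, $\eps$, $T$ and the position of the window,
\[
\frac1M\int_0^ME\|e_\tau\|^2\,d\tau\ge(1-o(1))\log M .
\]
\end{lemma}

\pf Put $m=\log M$. We may assume that the left side is at most $m$. We may also
assume that $\delta=i-i'$ is positive, by changing the signs of signal, noise and
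estimate.

{\it Step 1: a test function.} Let $s_j=m^{10}(1+1/m)^j$ for $j=1,\dots,n$, where
$n$ is the largest index with $s_n\le M/m^{10}$. Then $n\le2m^2$. For a Brownian
path $b$, let $c_1(b),\dots,c_n(b)\ge0$ maximize
\begin{equation}
\la\varphi,db\ra-\tfrac12\|\varphi\|^2,\qquad \varphi=\sum_jc_j1_{[0,s_j]} .
\label{cone}
\end{equation}
The maximizer is the projection of the noise on a convex cone. Thus
$\la\varphi,db\ra=\|\varphi\|^2$, and the maximum is $\frac12\|\varphi\|^2$. Since
the coefficients are nonnegative, $c_j\sqrt{s_j}\le\|\varphi\|$. Also,
$\|\varphi\|$ is at most the norm of the projection of the noise on any
finite-dimensional space containing the cone. In particular $Ec_j^2\le n/s_j$.

By (\ref{super}) and Brownian scaling,
\[
\tfrac12E\|\varphi\|^2\ge\int_{m/\sqrt{s_n}}^{1/(m\sqrt{s_1})}
E\max_j\big(b(u^2s_j)-u^2s_j\big)^+\,\frac{du}u .
\]
For $u$ in this range, the points $u^2s_j$ have ratio $1+1/m$ and extend from at
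most $m^{-2}$ to at least $m^2$. By dominated convergence, the expectation in the
integrand tends uniformly to $E\sup_{s\ge0}(b(s)-s)=1/2$. The range has
logarithmic length $(1/2-o(1))m$. Therefore $E\|\varphi\|^2\ge(1/2-o(1))m$.

For $\tau$ in ${\cal I}=[s_n,M-s_n]$, apply this construction to the two Brownian
paths $s\mapsto B(\tau\pm s)-B(\tau)$, and call the coefficients $c_j^\pm$. Define
\[
\varphi_\tau=\sum_jc_j^+1_{[\tau,\tau+s_j]}-\sum_jc_j^-1_{[\tau-s_j,\tau]} .
\]
Then $\la\varphi_\tau,dB\ra=\|\varphi_\tau\|^2$ and
$E\|\varphi_\tau\|^2\ge(1-o(1))m$. Introduce the residual
$r_\tau(s,t)=B(t)-B(s)-\int_s^te_\tau$ and the numbers
\[
A_j^+(\tau)=E[c_j^+\,r_\tau(\tau,\tau+s_j)],\qquad
A_j^-(\tau)=E[c_j^-\,r_\tau(\tau-s_j,\tau)] .
\]
The inequality $\|e_\tau\|^2\ge2\la e_\tau,\varphi_\tau\ra-\|\varphi_\tau\|^2$
becomes
\begin{equation}
E\|e_\tau\|^2\ge(1-o(1))m-2\sum_j\big(A_j^+(\tau)-A_j^-(\tau)\big). \label{cert}
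\end{equation}

{\it Step 2: comparison of two jump times.} We show that, when $\tau$ and
$\tau'=\tau+s_j$ both lie in ${\cal I}$,
\begin{equation}
A_j^+(\tau)-A_j^-(\tau')\le\frac{Cn^{3/2}}{\sqrt{s_j}}. \label{pair}
\end{equation}
Consider the space spanned by $1_{[\tau,\tau+s_l]}$ and $1_{[\tau'-s_l,\tau']}$
for $l=1,\dots,n$. Its dimension is at most $2n$. Let $\xi$ be the projection of
$dB$ on this space, and let $\xi'$ be an independent copy of $\xi$. Put
\[
k=\xi'-\xi,\qquad B'=B+\int k .
\]
Then $B'$ is a Brownian motion independent of $\xi$, and $B$ is independent of
$\xi'$.

Compare the experiments $(\tau,B)$ and $(\tau',B')$, using the same signal outside
the window. Let $e,e'$ be their errors, and let $r,r'$ be their residuals over
$[\tau,\tau']$. The signals differ by $\Delta=\delta1_{[\tau,\tau']}$. By
(\ref{nonexp}),
\[
\|\Delta+e'-e\|\le\|\Delta+k\|\quad\hbox{almost surely}.
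\]
The randomness of $k$ is harmless by Fubini's theorem, because $k$ has a density
on its finite-dimensional space conditionally on the first experiment. Square the
inequality and discard $\|e'-e\|^2$. The result is
\[
r-r'\le\frac{\|k\|^2}{2\delta}\le\frac{\|\xi\|^2+\|\xi'\|^2}{\delta}.
\]

Let $\gamma$ be the coefficient $c_j^+$ of the first experiment, and let $\gamma'$
be the coefficient $c_j^-$ of the second. They are nonnegative functions of $\xi$
and $\xi'$, respectively, and they have the same mean $\bar\gamma$. Moreover
$\gamma'$ is independent of $\gamma r$, and $\gamma$ is independent of
$\gamma'r'$. Multiply the last inequality by $\gamma\gamma'$ and take
expectations:
\[
\bar\gamma\,\big(A_j^+(\tau)-A_j^-(\tau')\big)
\le\frac{\bar\gamma}\delta\big(E[\gamma\|\xi\|^2]+E[\gamma'\|\xi'\|^2]\big)
\le\frac{2\bar\gamma\,E\|\xi\|^3}{\delta\sqrt{s_j}} .
\]
This gives (\ref{pair}) if $\bar\gamma>0$. If $\bar\gamma=0$, both terms on the
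left of (\ref{pair}) vanish.

{\it Step 3: averaging over the jump time.} Integrate (\ref{cert}) over
${\cal I}$ and divide by $M$. Pair $A_j^+(\tau)$ with $A_j^-(\tau+s_j)$ whenever
both times lie in ${\cal I}$. By (\ref{pair}), the paired terms cost at most
$Cn^{5/2}m^{-5}=O(1)$.

The unpaired terms have $\tau$ in a set of length at most $2s_n$. By the
Cauchy--Schwarz inequality,
$|A_j^\pm(\tau)|\le\sqrt n\,\big(1+(E\|e_\tau\|^2)^{1/2}\big)$. Since
$\int_0^ME\|e_\tau\|^2d\tau\le Mm$, the unpaired terms cost at most
\[
Cn^{3/2}\Big(\frac{s_n}M+\sqrt{\frac{m\,s_n}M}\Big)=o(1).
\]
Finally $|{\cal I}|/M\to1$, and the lemma follows. \done

\noindent{\it Proof of the lower bound in Theorem 3.} Take $M=1/(\eps\ell)$. In a
given window, the event of a single jump from $i$ to $i'$ at time $\tau$ has
density at least $p(i)\,\eps Q(i,i')\,e^{-q/\ell}$ in $\tau$. Sum Lemma 5 over
$i\ne i'$. The expected squared error in the window is at least
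$(1-o(1))\nu\eps M\log M$. There are $(1-o(1))T/M$ disjoint windows, and
$\log M=(1-o(1))\ell$. \done

\head{II.2. A Cost Function Which Attains the Bound}
We complete the proof of Theorem 3 by showing that, for
$L=\eps^{-1/2}\ell^{-1/4}$,
\begin{equation}
\cE(F_{LV})\le\nu\eps\ell+C\eps\sqrt\ell . \label{tv}
\end{equation}
The objective in (\ref{var}) is strongly convex. Comparing its minimum with its
value at $Z$ gives
\begin{equation}
\tfrac12\|F_{LV}(Y)-Z\|^2\le\sup_w\Big\{\la w,dB\ra-\tfrac12\|w\|^2
-L\big(V[Z+w]-V[Z]\big)\Big\}. \label{basic}
\end{equation}

Condition on $Z$. The difference $V[Z+w]-V[Z]$ is the sum of $V_I[w]$ over the
holding intervals, plus one term for each jump. At a jump of size
$\delta\in(0,1]$ at time $t$, that term is
\[
|\delta+w(t+)-w(t-)|-\delta\ \ge\ -\min\{w(t-)^+,1\}-\min\{(-w(t+))^+,1\}.
\]
For a downward jump the signs of $w$ are reversed. In the language of
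(\ref{coarea}), each of the $2N$ interval ends which adjoin a jump thus has one
favored sign. A level set of that sign, with $u<1$, receives a rebate $L$ if it
reaches that end.

In a holding interval $I$, the components of the level sets are of three kinds.

\smallskip
(i) {\it The whole interval.} It contributes at most
\[
\pm B(I)-u|I|+2L\,1_{\{u<1\}}
\le\big(\pm B(I)-\tfrac12u|I|\big)^++\big(2L-\tfrac12u|I|\big)^+1_{\{u<1\}} .
\]
After integration over $u$ and summation over signs, the expectation is at most
$1+8\min\{L,L^2/|I|\}$.

\smallskip
(ii) {\it A proper component with a rebate.} The rebate cancels the charge for its
interior endpoint. What remains is at most $\sup_{s\le|I|}(b(s)-us)$, where $b$ is
a Brownian motion started from that end. Its mean is at most
$\min\{1/(2u),\sqrt{|I|}\}$. Split the integral over $0<u<1$ at $u=\sqrt\eps$.
Each of the $2N$ ends then contributes at most $\ell/4+\sqrt{\eps|I|}$.

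\smallskip
(iii) {\it All other components.} Each pays at least $L$, so together they
contribute at most $U^\pm(I;u,L)$. By Lemma 1, the expected integral over $u$ is
at most $C|I|/L^2$.

\smallskip
We add these bounds and use $\sqrt{\eps|I|}\le1+\eps|I|$. From (\ref{basic}),
\begin{equation}
E\|F_{LV}(Y)-Z\|^2\le\ell\,EN
+C\Big(\eps T+\frac T{L^2}+E\sum_I\min\Big\{L,\frac{L^2}{|I|}\Big\}\Big).
\label{sum}
\end{equation}

It remains to count the short intervals. Let $s<T$. After time zero, or after any
jump, the next jump occurs within time $s$ with probability at most $q\eps s$. The
final interval has length at most $s$ only if there is a jump in $[T-s,T]$. Hence
the expected number of intervals of length at most $s$ is at most
$q\eps s(EN+2)$. Since $\min\{L,L^2/x\}=\int_{\max\{x,L\}}^\infty L^2s^{-2}ds$,
the last expectation in (\ref{sum}) is at most
\[
q\eps L^2(EN+2)\int_L^{1/\eps}\frac{ds}s+\eps L^2(EN+1)\le C\eps^2L^2\ell\,T .
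\]
For our choice of $L$, both $L^{-2}$ and $\eps^2L^2\ell$ equal $\eps\sqrt\ell$.
This proves (\ref{tv}) and Theorem 3. \done

\head{II.3. The Double-Well Diffusion}
The losses found above do not require a discontinuous signal. Consider the
double-well model, which is the test problem of \cite{ER}:
\[
dX=4X(1-X^2)\,dt+\sqrt{2D}\,dB^0 .
\]
We take $X$ stationary and independent of the observation noise. Let $\tau_D$ be
its mean passage time from $-1$ to $1$. In (\ref{model}), replace the chain by
\[
Z_D(t)=\tfrac12\big(1+X(\eps\tau_Dt)\big).
\]
Let $\Gamma_D$ be the exact effective action of $Z_D$, and let $\cE_D$ denote the
error for this signal. Symbols without a subscript refer to the chain on $\{0,1\}$
with $Q(0,1)=Q(1,0)=1$.

\begin{theorem}
Fix $\eps$ and $T$, and let $D\to0$. Then
$\cE_D(F_{\Gamma_D})\to\cE(F_\Gamma)$. Also $\cE_D(F)\to\cE(F)$ for each
nonexpansive $F$, and the infimum over such $F$ converges likewise. Finally,
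$\limsup\cE_D(F_{\rm opt})\le\cE(F_{\rm opt})$.
\end{theorem}

The proof is in Appendix 2. Suppose that we send first $D$ and then $\eps$ to
zero. The effective-action smoother of the diffusion then has error asymptotic to
$\pi^2/(48\ell^2)$. The best nonexpansive smoother has error asymptotic to
$\eps\ell$. The optimal error is $O(\eps)$, and that of block averaging is
$O(\sqrt\eps)$. In particular, even for scalar diffusions with a linear sensor, no
constant bounds the ratio of the effective-action error to the error of the best
linear smoother.

\section{Conclusion}

For a finite chain with rare transitions, we have found the error of the
variational scheme (\ref{var}) at three stages of refinement. With the effective
action it is of order $\ell^{-2}$. With the best increased weight it is
$\eps^{2/3}$, up to logarithms. With the best convex cost it is asymptotic to
$\nu\eps\ell$, which still exceeds the optimal error by an unbounded factor. These
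are asymptotic statements, and they are consistent with good numerical performance
at moderate noise.

The quadratic misfit is essential to the last bound. The exact conditional law is
the prior tilted by $\la Z,dY\ra-\frac12\|Z\|^2$, an expression which is linear in
the pair $(Z,Z^2)$. Eyink observed that closures of the exact equations must carry
these squares as additional variables. Theorem 3 measures what is lost by using
the square of the mean history in their place, whatever convex cost accompanies
it. Our results concern the mean-square error of the smoother itself. They do not
cover nonlinear processing of its output, such as rounding to the nearest state.

\setcounter{section}{0}
\renewcommand{\thesection}{\Alph{section}}

\section{Appendices}

\head{Appendix 1: The Two Benchmarks}
We prove (\ref{bench}). For $F_{\rm av}$, divide $[0,T]$ into
$\lfloor T\sqrt\eps\rfloor$ equal blocks. The noise contributes $1$ per block to
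the expected squared error. Each jump contributes at most one block length, which
is at most $2\eps^{-1/2}$. This gives the second bound.

For the first bound we use the method of error events \cite{For}. Let
$\omega=(Z(0),\dots,Z(T))$, and let $y_k$ be the increments of the data on
$[k,k+1]$. Their joint density, relative to counting measure and Wiener measure,
has the form
\[
p(\omega_0)\prod_kf_{\omega_k\omega_{k+1}}(y_k),\qquad
\int f_{ij}=e^{\eps Q}(i,j).
\]
Let $\hat\omega$ maximize it for the given data. The overlap
$\int\sqrt{f_{ij}f_{i'j'}}$ is at most $C\sqrt\eps$ unless $i=j$ and $i'=j'$. In
that case, separating the paths with no jump bounds it by
$e^{-(i-i')^2/8}+C\sqrt\eps$. Regard the overlaps as a matrix from pairs $(i,i')$
with $i\ne i'$ to pairs $(j,j')$ with $j\ne j'$. For small $\eps$, its row sums are
at most a constant $\alpha<1$.

Suppose that $[k,k']$ is a maximal run of indices on which $\hat\omega\ne\omega$.
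The product of the factors involving this run is at least as large for
$\hat\omega$ as for $\omega$, since otherwise $\hat\omega$ could be improved. For
prescribed values of the two sequences, bound the indicator of this event by the
square root of the ratio of the two products. Integration gives a product of
overlaps.

For an interior run, the first and last overlaps are each $O(\sqrt\eps)$. Summing
over the prescribed values, the run has probability at most $C\eps\alpha^{k'-k}$.
If it contains $0$ or $T$, its probability is at most $C\alpha^{k'-k}$. The
expected number of wrong indices is therefore at most $C(\eps T+1)$. The estimate
$\hat\omega_{\lfloor t\rfloor}$ has squared error at most $N$ plus the number of
wrong indices, and the conditional mean does at least as well on average. \done

\head{Appendix 2: Passage to the Diffusion}
We prove Theorem 4. Constants may now depend on $\eps$ and $T$. The subscript
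$D=0$ denotes the two-state chain.

{\it Convergence of the signal.} We use the classical exponential law of
metastability \cite{GOV,OV}: as $D\to0$, the passage time from $-1$ to $1$, divided
by its mean, converges in law to a unit exponential variable. Let $\chi(t)$ be the
last of the points $\pm1$ visited by $X$, with $X$ defined for all real times. The
switches of $\chi$ form a stationary renewal process. On the time scale of $Z_D$
they therefore converge to a Poisson process of rate $\eps$.

The stationary density of $X$ is proportional to $\exp(-(x^2-1)^2/D)$ and
concentrates at $\pm1$. By reversibility, the law of $\chi(t)$ given $X(t)=x$ is
that of the first of $\pm1$ hit from $x$. The scale function shows that this point
is ${\rm sgn}\,x$ with probability tending to one, uniformly for $|x|\ge1/2$. Hence
$E|X(t)-\chi(t)|^2\to0$, and $Z_D$ converges in law to $Z_0$ in $L^2[0,T]$.

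Jensen's inequality in time and the stationary density give
\begin{equation}
\sup_{0\le D\le1}E\exp(A\|Z_D\|^2)<\infty\qquad\hbox{for every }A>0. \label{ui}
\end{equation}
We may thus couple the signals, independently of $B$, so that $\|Z_D-Z_0\|\to0$
almost surely and in mean square.

{\it Fixed smoothers.} For a nonexpansive $F$, the error functions in the two
experiments differ in norm by at most $2\|Z_D-Z_0\|$. This bound does not depend on
$F$, which proves the assertions about nonexpansive smoothers. Given the two
signals, the laws of the data differ in total variation by at most $\|Z_D-Z_0\|$.
Since $F_{\rm opt}$ takes values in $[0,1]$, the last assertion follows too.

{\it The effective action with regular data.} For data with derivative $y\in L^2$,
Moreau's decomposition \cite{Mor} expresses the smoother as $y-h_D$, where
$h_D+\nabla W_D[h_D]=y$. The monotonicity of $\nabla W_D$ gives
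\[
\|h_D-h_0\|\le\|\nabla W_D[h_0]-\nabla W_0[h_0]\| .
\]
The right side tends to zero by (\ref{ui}), because
$\nabla W_D[h]=E[Z_De^{\la h,Z_D\ra}]/E[e^{\la h,Z_D\ra}]$.

Let $\Pi_n$ be the projection on functions which are constant on each of $2^n$
equal subintervals, and let $\xi_n=\Pi_n\,dB$. Let $z_D^n$ be the smoother for the
data with derivative $Z_D+\xi_n$. All these smoothers are nonexpansive and fix the
constant function $1/2$. Dominated convergence gives, for each $n$,
\begin{equation}
E\|z_D^n-z_0^n\|^2\to0\qquad(D\to0). \label{reg}
\end{equation}

{\it The effective action with white noise.} For $D>0$, the quantity $W_D[\dot g]$
is bounded over smooth, compactly supported $g$ with $|g|\le1$. Indeed, write
$\la\dot g,Z_D\ra=-\int g\,dZ_D$ and separate the drift from the Gaussian part by
the Cauchy--Schwarz inequality. The drift is cubic and the stationary potential is
quartic, so the required exponential moment is finite. Hence $\Gamma_D\ge V-C_D$,
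and the smoother $z_D$ for the true data exists.

Fix $s>0$. For $n'>n$ put $h=(\xi_{n'}-\xi_n)/s$. By the definition of $\Gamma_D$,
\[
|\la x,h\ra|\le\Gamma_D[x]+\log\big(e^{W_D[h]}+e^{W_D[-h]}\big).
\]
The logarithm is nonnegative. Let $n'\to\infty$, and use Fatou's lemma and Jensen's
inequality. We obtain a random variable $\Xi\ge0$ such that, for all $x$ of finite
action,
\begin{equation}
|\la x,dB\ra-\la x,\xi_n\ra|\le s\Gamma_D[x]+s\Xi,\qquad
E\Xi\le\log\Big(2E\exp\frac{\|Z_D-\Pi_nZ_D\|^2}{2s^2}\Big). \label{young}
\end{equation}
The same argument bounds $|\la x,dB\ra|$ and $|\la x,\xi_n\ra|$ separately, with
$\|Z_D\|^2$ in the exponent.

Compare the objective at its minimizer with its value at the constant $1/2$, whose
action is zero. The separate bounds with $s=1/2$, together with (\ref{ui}), show
that $E\Gamma_D[z_D]$ and $E\Gamma_D[z_D^n]$ are bounded uniformly in $n$ and in
$0\le D\le1$. Now (\ref{mono}) and (\ref{young}) give
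\[
E\|z_D-z_D^n\|^2\le Cs+2s\log\Big(2E\exp\frac{\|Z_D-\Pi_nZ_D\|^2}{2s^2}\Big).
\]
This also holds for $D=0$. Let $D\to0$, then $n\to\infty$, and then $s\to0$. The
right side tends to zero. Together with (\ref{reg}), this gives
$E\|z_D-z_0\|^2\to0$ and completes the proof. \done

\end{document}
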